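# Abnormal multipliers and strong regularity after a change of variables for quasimonotone variational inequality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong regularity of a variational inequality constraint implies the no nonzero abnormal multiplier constraint qualification (NNAMCQ). A global converse is proved for variational inequalities over an arbitrary closed convex set $\Omega$. The defining map is assumed to be $C^1$ and, for each parameter in an open set, either monotone on $\Omega$ or quasimonotone on a convex neighborhood of $\Omega$. If the solution sets are nonempty and bounded, then (NNAMCQ) holds at all solutions if and only if a single change of the upper level variable makes the solution unique and strongly regular for every parameter. The change can be taken smooth and arbitrarily close to the identity. A version for compact subsets of the solution graph and a local version are also proved. The results are applied to bilevel programs with convex, parameter dependent lower level constraints.

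**Key words.** variational inequality constraints, constraint qualifications, strong regularity, quasimonotone maps, implicit programming, bilevel programming

**AMS subject classifications.** 49J53, 49J40, 90C31, 90C33

## 1. Introduction

We consider the optimization problem with variational inequality constraints

$$
\text{(OPVIC)}\qquad \min f(x,y)\quad\text{s.t.}\quad \psi(x,y)\le 0,\quad (x,y)\in C,\quad y\in S(x),
$$

where $S(x)$ is the solution set of the generalized equation

$$
0\in F(x,y)+N(y,\Omega). \tag{1.1}
$$

Here $x$ ranges over an open set $X\subseteq R^n$, the map $F:X\times R^m\to R^m$ is $C^1$, and $N(y,\Omega)$ is the normal cone to a nonempty closed convex set $\Omega\subseteq R^m$.

Ye [21] arranged several constraint qualifications for (OPVIC) in a chain. Its first link [21, Theorem 4.7] says that strong regularity of (1.1) implies the no nonzero abnormal multiplier constraint qualification (NNAMCQ). The two conditions look far apart. Strong regularity forces $y$ to be locally a Lipschitz function of $x$. It underlies the implicit programming approach [16], for which single-valuedness of $S$ is regarded as indispensable [6]. By contrast, (NNAMCQ) allows $S(x)$ to be a continuum, and for sufficiently smooth $F$ and semialgebraic $\Omega$ it holds at all solutions after almost every constant perturbation of $F$.

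The two conditions also transform differently. Replace $x$ by a new upper level variable $\tilde x=\pi(x,y)$ and keep $y$. The result is an equivalent (OPVIC) over the same set $\Omega$. Condition (NNAMCQ) is unaffected, but strong regularity can be gained or lost. For instance, let $F(x,y)=x$ and $\Omega=[-1,1]$, so that $S(0)=\Omega$. The substitution $x=\tilde x+\varepsilon y$, $\varepsilon>0$, makes the variational inequality strongly monotone. This suggests a question: *is (NNAMCQ) just strong regularity for a better choice of the upper level variable?*

We show that it is, even globally, provided that each $F(x,\cdot)$ is monotone on $\Omega$ or quasimonotone on an open convex set containing $\Omega$. If (NNAMCQ) holds on a compact subset of $\operatorname{gph}S$, then one smooth change of the upper level variable, arbitrarily close to the identity, turns that subset into the graph of a Lipschitz function consisting of strongly regular solutions (Theorem 4.1). If all sets $S(x)$ are nonempty and bounded and (NNAMCQ) holds on all of $\operatorname{gph}S$, then the new variational inequality can be made uniquely solvable for every parameter (Corollary 4.7). Thus (OPVIC) becomes an implicit program in $n$ variables, with no approximation. The global construction uses partitions of unity. We do not claim that it is algorithmic or that it preserves quasimonotonicity.

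The closest earlier results concern two extreme cases.

* Without an upper level variable, (NNAMCQ) is the Aubin property of the perturbed solution map. It implies strong regularity when $F$ is monotone [5, section 3G], when $\Omega$ is polyhedral (Dontchev and Rockafellar [3]), and when $\Omega$ is $C^2$-cone reducible, but not for general convex sets (Ma and Sun [14]).
* When $\nabla_xF$ is surjective, which requires $n\ge m$, the graph of $S$ is locally a Lipschitz graph in suitable coordinates [4]. The idea goes back to Minty [15]. The structure theorem of Kohlberg and Mertens [10] is a global result of this kind for games in which all payoffs are parameters.

Between these extremes, manifold theorems are known for Kuhn–Tucker sets [11] and for complementarity constraints [8] under other regularity hypotheses. To our knowledge, the equivalence proved here is new even for monotone complementarity constraints.

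The main difficulty is global. Locally one can take $\pi=x-h$ with $\nabla_yh=\nabla_xF^\top$ at the reference point. If $F=\nabla_yg$, this equation has the global solution $h=\nabla_xg$, and $x-\varepsilon\nabla_xg$ is the substitution associated with sup-convolution [13]. For games and Kuhn–Tucker systems the equation is in general not integrable, and Example 3.3 shows that local changes of variables cannot always be glued. Our proof uses a rigidity property: along a convex set of solutions satisfying (NNAMCQ), quasimonotonicity for *neighboring* parameters forces the direction of $\nabla_xF^\top u$ to be constant on each line with direction $u$.

Section 2 collects the tools. Section 3 gives the local equivalence and two counterexamples. Section 4 proves the global equivalence, and section 5 treats bilevel programs.

We write $w=(x,y)$, $A(w):=\nabla_xF(w)$, and $M(w):=\nabla_yF(w)$. For $Z\subseteq X\times R^m$ we put $Z_x:=\{y:(x,y)\in Z\}$. We call $Z$ *proper over $X$* if $Z\cap(Q\times R^m)$ is compact for every compact $Q\subset X$. The convex hull and relative interior are denoted by co and ri.

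## 2. Preliminaries

As in [21], $N_\Omega$ is the map $y\rightrightarrows N(y,\Omega)$ and $D^*$ is the Mordukhovich coderivative. Thus $\xi\in D^*N_\Omega(y,v)(\eta)$ means that $(\xi,-\eta)$ is a limit of proximal normals to $\operatorname{gph}N_\Omega$ at points tending to $(y,v)$.

DEFINITION 2.1. *Let $w=(x,y)\in\operatorname{gph}S$. Condition* (NNAMCQ) *holds at $w$ if*

$$
A(w)^\top\eta=0,\quad 0\in M(w)^\top\eta+D^*N_\Omega(y,-F(w))(\eta)\quad\Longrightarrow\quad\eta=0. \tag{2.1}
$$

*Equation* (1.1) *is strongly regular at $w$* [18] *if the inverse of*

$$
y'\rightrightarrows F(w)+M(w)(y'-y)+N(y',\Omega)
$$

*has a single-valued Lipschitz localization around $(0,y)$.*

Condition (2.1) involves only the variational inequality. It follows from the condition of the same name for the full constraint system in [21], by taking zero multipliers for $\psi$ and $C$.

DEFINITION 2.2. *A change of the upper level variable is a $C^1$ diffeomorphism of $X\times R^m$ onto itself of the form $\Theta(x,y)=(\pi(x,y),y)$. The transformed equation is* (1.1) *with $\tilde F:=F\circ\Theta^{-1}$ in place of $F$.*

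The solution graph of the transformed equation is $\Theta(\operatorname{gph}S)$, and

$$
\nabla_y\tilde F(\Theta(w))=M(w)+A(w)K,\qquad K=-\nabla_x\pi(w)^{-1}\nabla_y\pi(w). \tag{2.2}
$$

We use the following known facts. Part (a) is the Mordukhovich criterion [20, Theorems 9.40 and 9.43], part (b) is Robinson's perturbation theorem [5, section 3G], and part (c) follows from [17, Theorem 2.1].

PROPOSITION 2.3. *Let $\Phi$ be a set-valued map between Euclidean spaces whose graph contains $(w,0)$ and is locally closed there. Put*

$$
c:=\inf\{\|\zeta\|:\zeta\in D^*\Phi(w,0)(\eta),\ \|\eta\|=1\}.
$$

(a) *$\Phi^{-1}$ is pseudo-Lipschitz around $(0,w)$ if and only if $0\in D^*\Phi(w,0)(\eta)$ implies $\eta=0$. Its exact modulus is then $1/c$.*

(b) *If $\Phi^{-1}$ has a single-valued Lipschitz localization around $(0,w)$, so does the inverse of $\Phi+W(\cdot-w)$ for every matrix $W$ with $\|W\|<c$.*

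(c) *If $\xi\in D^*N_\Omega(y,v)(\eta)$, then $\langle\xi,\eta\rangle\ge0$.*

By (a) and the exact sum rule for a $C^1$ summand, (NNAMCQ) holds at $w$ if and only if

$$
\Sigma(q):=\{(x,y):q\in F(x,y)+N(y,\Omega)\}
$$

is pseudo-Lipschitz around $(0,w)$. In particular, the set $\mathcal R$ of points where (NNAMCQ) holds is relatively open in $\operatorname{gph}S$.

For $(y,v)\in\operatorname{gph}N_\Omega$, put $E(v):=\operatorname{span}(\Omega-\Omega)\cap v^\perp$. Let $\Gamma(y,v)$ be the set of all finite limits

$$
(u,\zeta)=\lim_{k\to\infty}\frac{(y_k-y_k',\,v_k-v_k')}{\|y_k-y_k'\|},
$$

where $(y_k,v_k)$ and $(y_k',v_k')$ tend to $(y,v)$ in $\operatorname{gph}N_\Omega$ and $y_k\ne y_k'$. Here $\|u\|=1$. A diagonal argument shows that $\Gamma$ has a closed graph. Part (c) of the next lemma is a form of Kummer's criterion [12].

LEMMA 2.4. *Let $(y,v)\in\operatorname{gph}N_\Omega$.*

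(a) *If $D^*N_\Omega(y,v)(\eta)\neq\emptyset$, then $\eta\in E(v)$.*

(b) *If $(u,\zeta)\in\Gamma(y,v)$, then $u\in E(v)$ and $\langle u,\zeta\rangle\ge0$.*

(c) *Equation* (1.1) *is strongly regular at a solution $w=(x,y)$ if and only if there is no $u$ with $(u,-M(w)u)\in\Gamma(y,-F(w))$.*

*Proof.* (a) If $(y',v')\in\operatorname{gph}N_\Omega$ and $\nu\perp\Omega-\Omega$, then $(y',v'+t(v'+\nu))$ lies in the graph for $|t|<1$. So every proximal normal $(\xi,-\eta)$ at $(y',v')$ satisfies $\eta\in E(v')$. Now pass to the limit.

(b) Use $\langle v_k,y_k-y_k'\rangle\ge0\ge\langle v_k',y_k-y_k'\rangle$.

(c) Put $v=-F(w)$ and $M=M(w)$. There is no such $u$ if and only if, for some $\kappa$,

$$
\|y_1-y_2\|\le\kappa\|M(y_1-y_2)+v_1-v_2\|
$$

for all $(y_i,v_i)\in\operatorname{gph}N_\Omega$ near $(y,v)$. Strong regularity implies this estimate. Conversely, the estimate makes $(y',v')\mapsto M(y'-y)+v'-v$ injective on a neighborhood of $(y,v)$ in $\operatorname{gph}N_\Omega$. This graph is homeomorphic to $R^m$ [15]. By invariance of domain, the image of the neighborhood contains a neighborhood of $0$. The estimate shows that the inverse is Lipschitz. □

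A map $T$ is *quasimonotone* on a convex set if, for all $y,y'$ in the set,

$$
\langle T(y'),y-y'\rangle>0\quad\Longrightarrow\quad\langle T(y),y-y'\rangle\ge0.
$$

Monotone maps, pseudomonotone maps, and gradients of quasiconvex functions have this property. Our global results use the following assumption.

**(A)** For each $x\in X$, the map $F(x,\cdot)$ is monotone on $\Omega$ or quasimonotone on an open convex set containing $\Omega$.

The next observation is standard; see [9].

LEMMA 2.5. *Under* (A), *the matrix $M(w)$ is positive semidefinite on $E(F(w))$ for every $w\in\operatorname{gph}S$.*

*Proof.* In the monotone case, differentiation shows that $M(x,y)$ is positive semidefinite on $\operatorname{span}(\Omega-\Omega)$ for $y\in\operatorname{ri}\Omega$. By continuity this holds for all $y\in\Omega$. In the other case, let $u\perp F(w)$ and $p(t):=\langle F(x,y+tu),u\rangle$. If $p'(0)<0$, then $p(-t)>0>p(t)$ for small $t>0$, contradicting quasimonotonicity. □

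## 3. The local equivalence

At a single point, a linear substitution suffices.

THEOREM 3.1. *Let $\bar w=(\bar x,\bar y)\in\operatorname{gph}S$, $A=A(\bar w)$, and $M=M(\bar w)$. Assume that $M$ is positive semidefinite on $E(F(\bar w))$. For an $n\times m$ matrix $K$, consider*

$$
0\in F(\bar x+K(y-\bar y),y)+N(y,\Omega). \tag{3.1}
$$

*The following are equivalent:*

(i) (NNAMCQ) *holds at $\bar w$.*

(ii) *Equation* (3.1) *is strongly regular at $\bar y$ for $K=\rho A^\top$ and every $\rho>0$.*

(iii) *Equation* (3.1) *is strongly regular at $\bar y$ for some $K$.*

*Proof.* Write $\mathcal N:=D^*N_\Omega(\bar y,-F(\bar w))$. Clearly (ii) implies (iii). If $\eta$ satisfies the premise of (2.1), then $0\in(M+AK)^\top\eta+\mathcal N(\eta)$ for every $K$. So (iii) implies (i) by Proposition 2.3(a).

Assume (i), and for $t\ge0$ put

$$
M_t:=M+\rho AA^\top+tI,\qquad \Phi_t(y):=F(\bar w)+M_t(y-\bar y)+N(y,\Omega).
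$$

Suppose that $M_t^\top\eta+\xi=0$ with $\xi\in\mathcal N(\eta)$. Then

$$
0=\langle\eta,M\eta\rangle+\rho\|A^\top\eta\|^2+t\|\eta\|^2+\langle\xi,\eta\rangle.
$$

Every term is nonnegative by Lemma 2.4(a) and Proposition 2.3(c). Hence $A^\top\eta=0$ and $t\eta=0$, and (i) gives $\eta=0$.

Fix $t_0>\|M\|$. Since $\mathcal N$ has a closed graph, compactness yields $c>0$ such that

$$
\|M_t^\top\eta+\xi\|\ge c\qquad\text{if } 0\le t\le t_0,\quad\|\eta\|=1,\quad\xi\in\mathcal N(\eta).
$$

The map $\Phi_{t_0}$ is maximal and strongly monotone, so its inverse is single-valued and Lipschitz. By Proposition 2.3(b), we can decrease $t$ in steps of length at most $c/2$ and keep a single-valued Lipschitz localization of $\Phi_t^{-1}$. After finitely many steps we reach $t=0$. □

When $m\ge2$, no weaker assumption on $M$ alone can replace positive semidefiniteness.

PROPOSITION 3.2. *Let $m\ge2$, and let $M$ be an $m\times m$ matrix that is not positive semidefinite. Then there are a simplicial cone $\Omega$ and an $m\times(m-1)$ matrix $A$ such that, for $F(x,y)=Ax+My$, condition* (NNAMCQ) *holds at the origin but no change of the upper level variable gives strong regularity there.*

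*Proof.* Choose $\eta$ with $\langle\eta,M\eta\rangle=-2c<0$, and let $A$ have range $\eta^\perp$. Put $\mu=M^\top\eta$ and $e=(1,-1,0,\dots,0)$. Since $\eta\notin\mu^\perp$, there is an invertible matrix $T$ with $Te=\eta$ and $T(e^\perp)=\mu^\perp$. Then $T^\top\mu=-ce$. Let $\Omega=TR^m_+$.

Any abnormal multiplier has the form $t\eta$ and satisfies $tce\in D^*N_{R^m_+}(0,0)(te)$. By [21, Proposition 3.7], $\alpha\in D^*N_{R^m_+}(0,0)(\beta)$ means that for each $i$ either $\alpha_i\beta_i=0$ or both numbers are negative. Considering $i=1,2$ gives $t=0$.

The graph of $N_\Omega$ is parametrized by $z\mapsto(Tz^+,-T^{-\top}z^-)$, where $z^\pm\ge0$ are the positive and negative parts of $z$. Since $A$ is injective, $\operatorname{gph}S$ is homeomorphic to

$$
\{z\in R^m:cz_1^++z_1^-=cz_2^++z_2^-\}.
$$

This set consists of four half-hyperplanes with a common boundary, so it is not a topological manifold near $0$. Strong regularity after a change of variables would make it one. □

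Even when Theorem 3.1 applies at every point of a compact set, the local substitutions need not fit together.

*Example* 3.3. Let $X=R$, $\Omega=R^2$, and

$$
F(x,y)=(\|y\|^2-1)y+xJy,
$$

where $J$ is the rotation through a right angle. Let $Z=\{(0,y):\|y\|=1\}$. On $Z$ we have $M=2yy^\top$ and $A=Jy$. So $M$ is positive semidefinite and (NNAMCQ) holds. For any change of the upper level variable, $\pi(0,\cdot)$ has a critical point $y_0$ on the unit circle. Differentiating $\tilde F(\pi(0,y),y)=0$ along the circle gives $\nabla_y\tilde F\,Jy_0=0$ at $\Theta(0,y_0)$. Thus strong regularity fails somewhere on $\Theta(Z)$.

## 4. The global equivalence

Assumption (A) removes the obstruction in Example 3.3.

THEOREM 4.1. *Assume* (A), *and let $Z\subseteq\operatorname{gph}S$ be proper over $X$. The following are equivalent:*

(i) (NNAMCQ) *holds at every point of $Z$.*

(ii) *There is a change $\Theta$ of the upper level variable such that the transformed equation is strongly regular at every point of $\Theta(Z)$.*

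(iii) *For every continuous $\omega:X\to(0,\infty)$, there is a $C^\infty$ change $\Theta(x,y)=(x-H(x,y),y)$ as in* (ii) *such that*

$$
\|H(x,y)\|+\|\nabla H(x,y)\|\le\omega(x)\qquad\forall(x,y)\in X\times R^m,
$$

*and $\Theta(Z)$ is the graph of a locally Lipschitz function on a relatively closed subset of $X$.*

The implication (iii)$\Rightarrow$(ii) is trivial, and (ii)$\Rightarrow$(i) follows from (2.2) and Theorem 3.1. Until the proof is complete, we assume (A) and (i).

For $w=(x,y)\in\operatorname{gph}S$, define the set of degenerate unit directions

$$
\Delta(w):=\{u:(u,-M(w)u)\in\Gamma(y,-F(w))\}.
$$

It has three properties.

**(D1)** The graph of $\Delta$ is closed in $X\times R^m\times R^m$.

**(D2)** Suppose that $(x_k,y_k)$ and $(x_k',y_k')$ tend to $w$ in $\operatorname{gph}S$, with $y_k\ne y_k'$ and $\|x_k-x_k'\|=o(\|y_k-y_k'\|)$. Then every cluster point of $(y_k-y_k')/\|y_k-y_k'\|$ belongs to $\Delta(w)$.

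**(D3)** If $w\in\mathcal R$ and $u\in\Delta(w)$, then $A(w)^\top u\ne0$.

Property (D1) follows from the closedness of the graph of $\Gamma$. For (D2), take $v_k=-F(x_k,y_k)$ and $v_k'=-F(x_k',y_k')$, and use that $F$ is $C^1$. If (D3) failed, then $(u,-(M+AA^\top)u)\in\Gamma(y,-F(w))$. By Lemmas 2.4(c) and 2.5, this would contradict Theorem 3.1(ii).

The solution set of a quasimonotone variational inequality need not be convex. However, solutions satisfying (NNAMCQ) belong to the convex set of *Minty solutions*, that is, points $y'\in\Omega$ satisfying (4.1) below. Every Minty solution lies in $S(x)$, as one sees by letting $y$ approach $y'$ along segments.

LEMMA 4.2. *If $(x,y')\in\mathcal R$, then*

$$
\langle F(x,y),y-y'\rangle\ge0\qquad\forall y\in\Omega. \tag{4.1}
$$

*Proof.* Fix $y\in\Omega$ with $y\ne y'$. Since $\Sigma$ is pseudo-Lipschitz, there are points $(x_t,y_t)\in\Sigma(t(y-y'))$ tending to $(x,y')$ as $t\downarrow0$. For small $t>0$,

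$$
\langle F(x_t,y_t),y-y_t\rangle\ge t\langle y-y',y-y_t\rangle>0.
$$

Quasimonotonicity gives $\langle F(x_t,y),y-y_t\rangle\ge0$. Let $t\downarrow0$. □

In the next two lemmas we fix $x$ with $Z_x\neq\emptyset$ and write

$$
A(y):=A(x,y),\qquad P:=\operatorname{co}Z_x,\qquad L:=\operatorname{span}(P-P).
$$

By Lemma 4.2, $P$ is a compact convex set of Minty solutions. The set $P\cap\mathcal R_x$ is relatively open in $P$ and contains $Z_x$. After a translation in $y$, we may assume that $P\subseteq L$.

The following rigidity lemma is related to the theory of maps $T$ for which both $T$ and $-T$ are pseudomonotone; see Bianchi, Hadjisavvas, and Schaible [1]. Part (c) allows us to work with $C^1$ data, for which $A$ is only continuous.

LEMMA 4.3. *Suppose that $j:=\dim L\ge1$.*

(a) *For $y\in P\cap\mathcal R_x$, the map $A(y)^\top$ is injective on $L$.*

(b) *For distinct $y,y'\in P\cap\mathcal R_x$, the vector $A(y)^\top(y-y')$ is a positive multiple of $A(y')^\top(y-y')$.*

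(c) *Let $G(y):L\to R^n$ be the restriction of $A(y)^\top$ to $L$, divided by its Frobenius norm. On a neighborhood of $Z_x$ in $P$, the map $G$ agrees with a $C^\infty$ map defined on an open subset of $L$.*

*Proof.* (a) Let $u\in L$ be a unit vector. Since $\operatorname{ri}P$ is dense in $P$, there are segments in $P$ parallel to $u$ that shrink to $y$. By (D2), $u\in\Delta(x,y)$. Apply (D3).

(b) Both points lie in $S(x)$ and are Minty solutions, so

$$
\langle F(x,y),y-y'\rangle=\langle F(x,y'),y-y'\rangle=0.
$$

Put $b=A(y)^\top(y-y')$ and $b'=A(y')^\top(y-y')$. Both are nonzero by (a). If $\langle b',\xi\rangle>0$, then $\langle F(x+t\xi,y'),y-y'\rangle>0$ for small $t>0$. Quasimonotonicity of $F(x+t\xi,\cdot)$ gives $\langle F(x+t\xi,y),y-y'\rangle\ge0$, and hence $\langle b,\xi\rangle\ge0$. Since this holds for every $\xi$ in the open half-space determined by $b'$, the vector $b$ is a positive multiple of $b'$.

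(c) By a partition of unity, it suffices to work near a point $y_0\in Z_x$. The set $P\cap\mathcal R_x$ has nonempty interior in $L$. A generic choice of $a_0,\dots,a_j$ in it is therefore affinely independent, and the barycentric coordinates $t_0(y),\dots,t_j(y)$ with respect to these points are all nonzero near $y_0$.

Define the affine functions $b_i(y):=A(a_i)^\top(y-a_i)$. For $y\in P$ near $y_0$, part (b) gives

$$
G(y)(y-a_i)=\lambda_i(y)b_i(y),\qquad\lambda_i(y)>0. \tag{4.2}
$$

Since $t_0(y)\ne0$, the vectors $y-a_1,\dots,y-a_j$ form a basis of $L$. By (a), the vectors $b_1(y),\dots,b_j(y)$ are then linearly independent. Applying $G(y)$ to $\sum_it_i(y)(y-a_i)=0$, we obtain

$$
b_0(y)=-\sum_{i=1}^j\frac{t_i(y)\lambda_i(y)}{t_0(y)\lambda_0(y)}\,b_i(y).
$$

Take inner products with $b_1(y),\dots,b_j(y)$ and invert the Gram matrix. This shows that each ratio $\lambda_i/\lambda_0$ agrees with a rational function whose denominator is nonzero at $y_0$. By (4.2), the same holds for $G/\lambda_0$. Since $G$ is the normalization of $G/\lambda_0$, the assertion follows. □

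LEMMA 4.4. *There is a compactly supported $C^\infty$ map $h:R^m\to R^n$ such that*

$$
\langle A(x,y)^\top(y-y'),\,h(y)-h(y')\rangle>0\qquad\forall y,y'\in Z_x,\ y\ne y', \tag{4.3}
$$

$$
\langle A(x,y)^\top u,\,\nabla h(y)u\rangle>0\qquad\forall y\in Z_x,\ u\in\Delta(x,y). \tag{4.4}
$$

*Proof.* *Step 1: construction on $L$.* If $L=\{0\}$, put $h_0=0$ and go to Step 2. Otherwise let $G$ also denote the smooth extension in Lemma 4.3(c), on a neighborhood of $Z_x$ in $L$ so small that each $G(y)$ is injective. Choose a compact neighborhood $P_1\subseteq\mathcal R_x$ of $Z_x$ in $P$ on which the extension agrees with the original map.

On $P_1$ the map $G$ is Lipschitz and $G(y)$ is uniformly injective. Hence there is $\beta>0$ such that $y\mapsto\log\|G(y)u\|$ is $\beta$-Lipschitz on $P_1$ for every unit vector $u\in L$. Define

$$
V(y):=e^{\beta^2\|y\|^2/4}\,y,\qquad h_0(y):=G(y)\big(G(y)^\top G(y)\big)^{-1}V(y).
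$$

Then $\langle G(y)u,h_0(y)\rangle=\langle u,V(y)\rangle$ for $u\in L$.

Let $y',y=y'+su\in P_1$, where $s>0$ and $\|u\|=1$. By Lemma 4.3(b) and the choice of $\beta$,

$$
G(y)u=e^{\gamma s}G(y')u\qquad\text{for some }\gamma\in[-\beta,\beta].
$$

Put $y_t=y'+tu$ and $p(t)=\langle u,V(y_t)\rangle$. Using $1+r^2/2\ge1/2+|r|$, we get

$$
p'(t)=e^{\beta^2\|y_t\|^2/4}\Big(1+\tfrac12\beta^2\langle u,y_t\rangle^2\Big)\ge\tfrac12+\beta|p(t)|.
$$

Consequently,

$$
\begin{aligned}
\langle G(y)u,h_0(y)-h_0(y')\rangle&=p(s)-e^{\gamma s}p(0)\\
&=\int_0^se^{\gamma(s-t)}\big(p'(t)-\gamma p(t)\big)\,dt\ \ge\ \tfrac12se^{-\beta s}.
\end{aligned}
$$

This proves (4.3) for $h_0$. For $y\in\operatorname{ri}P$ near $Z_x$, we can take any unit $u\in L$, divide by $s$, and let $s\downarrow0$. By continuity it follows that

$$
\langle G(y)u,\nabla h_0(y)u\rangle\ge\tfrac12\|u\|^2\qquad\forall y\in Z_x,\ u\in L. \tag{4.5}
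$$

*Step 2: extension off $L$.* Fix $y_0\in Z_x$ and let $W:=A(y_0)^\top L$. By Lemma 4.3(a), the formula

$$
T(A(y_0)^\top u):=\nabla h_0(y_0)u,\qquad u\in L,
$$

defines a linear map $T:W\to R^n$. By (4.5), $\langle b,Tb\rangle>0$ for nonzero $b\in W$. Extend $T$ to $R^n$ by letting it equal $\tau I$ on $W^\perp$. For large $\tau$ we have $\langle b,Tb\rangle>0$ for all $b\ne0$.

Let $J_0$ be the restriction of $TA(y_0)^\top$ to $L^\perp$, and write $u=u_L+u_\perp$ for the orthogonal decomposition. By (D3), the inequality

$$
\langle A(y)^\top u,\ \nabla h_0(y)u_L+J_0u_\perp\rangle>0\qquad\forall u\in\Delta(x,y) \tag{4.6}
$$

holds at $y=y_0$. By (D1) and compactness of the unit sphere, it holds for all $y\in Z_x$ near $y_0$. Condition (4.6) is convex in $J_0$. A partition of unity therefore gives a smooth map $J(\cdot)$ such that (4.6), with $J(y)$ in place of $J_0$, holds for every $y\in Z_x$.

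Set $h(y+\nu):=h_0(y)+J(y)\nu$ for $y\in L$ near $Z_x$ and $\nu\in L^\perp$. Multiplying by a cutoff function equal to $1$ near $Z_x$ completes the proof. □

We now let $x$ vary.

LEMMA 4.5. *There is a $C^\infty$ map $h:X\times R^m\to R^n$ such that $h(x,\cdot)$ satisfies* (4.3) *and* (4.4) *for every $x\in X$. Moreover, $h$ and $\nabla h$ are bounded on $Q\times R^m$ for every compact $Q\subset X$.*

*Proof.* Let $h_x$ be the map in Lemma 4.4, with $h_x=0$ if $Z_x=\emptyset$. We claim that $h_x$ also satisfies (4.3) and (4.4) for all parameters near $x$. Suppose that one of them fails along a sequence $x_k\to x$. By properness of $Z$, we may assume that the points and unit directions involved converge.

A failure of (4.4) passes to the limit by (D1), which is impossible. Suppose that (4.3) fails at distinct $y_k,y_k'\in Z_{x_k}$, with limits $y,y'\in Z_x$. If $y\ne y'$, then (4.3) fails at $x$. If $y=y'$, divide by $\|y_k-y_k'\|^2$ and use (D2) to see that (4.4) fails at $x$. This proves the claim.

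Both conditions are convex in $h$. So we may take $h(x,y)=\sum_i\theta_i(x)h_{x_i}(y)$ for a suitable locally finite smooth partition of unity $\{\theta_i\}$ on $X$. □

Fix this map $h$. For a smooth function $\varepsilon:X\to(0,\infty)$, put

$$
H(x,y):=\varepsilon(x)h(x,y),\qquad\pi(x,y):=x-H(x,y).
$$

LEMMA 4.6. *For every closed ball $Q\subset X$ there is $\delta\in(0,1)$ with the following property. If $\varepsilon\le\delta$ on $Q$ and $\|\nabla_xH\|\le\delta$ on $Q\times R^m$, then*

(a) *$\pi$ is injective on $Z\cap(Q\times R^m)$;*

(b) *for $w=(x,y)\in Z\cap(Q\times R^m)$, there is no $u$ with $(u,-\tilde Mu)\in\Gamma(y,-F(w))$, where*

$$
\tilde M:=M(w)+A(w)(I-\nabla_xH(w))^{-1}\nabla_yH(w).
$$

*Proof.* Suppose that one of the conclusions fails for functions $\varepsilon_k$ satisfying the bounds with $\delta_k\to0$. We pass to subsequences without further mention.

(a) Let $(x_k,y_k)\ne(x_k',y_k')$ be points of $Z$ over $Q$ with the same image, and put $e_k:=\varepsilon_k(x_k)$. Since $Q$ is convex,

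$$
x_k-x_k'=e_k\big(h(x_k,y_k)-h(x_k,y_k')\big)+r_k,\qquad\|r_k\|\le\delta_k\|x_k-x_k'\|. \tag{4.7}
$$

In particular, $s_k:=\|y_k-y_k'\|>0$. We may assume that $x_k\to x$, $y_k\to y$, $y_k'\to y'$, and

$$
u_k:=\frac{y_k-y_k'}{s_k}\to u,\qquad\frac{h(x_k,y_k)-h(x_k,y_k')}{s_k}\to d.
$$

By (4.7), $(x_k-x_k')/(e_ks_k)\to d$. Since $e_k\to0$, we have $\|x_k-x_k'\|=o(s_k)$, and so $y,y'\in Z_x$.

The variational inequality at $(x_k,y_k)$ and Lemma 4.2 at $(x_k',y_k')$ give

$$
\langle F(x_k,y_k),u_k\rangle\le0\le\langle F(x_k',y_k),u_k\rangle.
$$

Subtracting, dividing by $e_ks_k$, and passing to the limit, we obtain

$$
\langle A(x,y)^\top u,d\rangle\le0. \tag{4.8}
$$

If $y\ne y'$, then $d=(h(x,y)-h(x,y'))/\|y-y'\|$, and (4.8) contradicts (4.3). If $y=y'$, then $d=\nabla_yh(x,y)u$, and $u\in\Delta(x,y)$ by (D2). In this case (4.8) contradicts (4.4).

(b) Suppose that the conclusion fails at $w_k\to w\in Z$ with $u_k\to u$. The corresponding matrices have the form

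$$
\tilde M_k=M(w_k)+e_kA(w_k)K_k,\qquad 0<e_k\to0,\quad K_k\to\nabla_yh(w).
$$

Lemmas 2.4(b) and 2.5 give $\langle u_k,\tilde M_ku_k\rangle\le0\le\langle u_k,M(w_k)u_k\rangle$. Hence $\langle A(w_k)^\top u_k,K_ku_k\rangle\le0$, and in the limit

$$
\langle A(w)^\top u,\nabla_yh(w)u\rangle\le0.
$$

Since $\tilde M_k\to M(w)$ and $\Gamma$ has a closed graph, $u\in\Delta(w)$. This contradicts (4.4). □

*Proof of Theorem* 4.1. It remains to prove (i)$\Rightarrow$(iii). Choose a locally finite family of closed balls $Q_i\subset X$, of radii $r_i$, such that the concentric balls of radii $r_i/2$ cover $X$. Let $\delta_i$ be given by Lemma 4.6. Choose a positive continuous function $\omega_1$ on $X$ with

$$
\omega_1(x)\le\min\{\omega(x),\tfrac12,\tfrac12d(x,R^n\setminus X)\},\qquad\omega_1\le\min\{\delta_i,r_i/8\}\ \text{ on }Q_i.
$$

Let $\{\chi_k\}$ be a locally finite smooth partition of unity on $X$ with compact supports. For sufficiently small constants $c_k>0$, the function $\varepsilon=\sum_kc_k\chi_k$ satisfies

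$$
\varepsilon(x)+\|H(x,y)\|+\|\nabla H(x,y)\|\le\omega_1(x).
$$

Indeed, by the bounds in Lemma 4.5, the contribution of the $k$th term can be made at most $2^{-k}\omega_1$.

Extend $H(\cdot,y)$ by zero outside $X$. The extension is $\frac12$-Lipschitz: use the derivative bound on segments contained in $X$ and the distance bound on all other segments. By the contraction principle, $\pi(\cdot,y)$ is a bijection of $R^n$. It fixes the complement of $X$ pointwise, and its Jacobian is nonsingular on $X$. Hence $\Theta=(\pi,y)$ is a $C^\infty$ change of the upper level variable. By (2.2) and Lemmas 4.6(b) and 2.4(c), the transformed equation is strongly regular on $\Theta(Z)$.

Suppose that $\pi(x,y)=\pi(x',y')$ for two points of $Z$. Choose $i$ such that $x$ is within $r_i/2$ of the center of $Q_i$. Then

$$
\|x-x'\|\le\|H(x,y)-H(x,y')\|+\tfrac12\|x-x'\|,
$$

so $\|x-x'\|\le4\omega_1(x)\le r_i/2$. Thus $x'\in Q_i$, and the two points coincide by Lemma 4.6(a). Therefore $\Theta(Z)$ is the graph of a function.

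If $(x_k,y_k)\in Z$ and $\pi(x_k,y_k)$ converges in $X$, the bounds on $H$ keep $x_k$ in a compact subset of $X$. By properness of $Z$, the function is therefore continuous and its domain is closed in $X$. By Robinson's implicit function theorem [18, Theorem 2.1 and Corollary 2.2], the solution graph of a $C^1$ generalized equation is a Lipschitz graph near each strongly regular solution. So the function is locally Lipschitz. □

Theorem 4.1 applies in particular when $Z$ is the feasible set of (OPVIC) and this set is compact. Applied to the whole solution graph, it gives the following result.

COROLLARY 4.7. *Assume* (A), *and let $S(x)$ be nonempty and bounded for every $x\in X$. Then* (NNAMCQ) *holds on $\operatorname{gph}S$ if and only if there is a change $\Theta$ of the upper level variable after which the equation has exactly one solution $y(\tilde x)$ for each $\tilde x\in X$ and is strongly regular there.*

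*In this case $\Theta$ can be chosen as in Theorem* 4.1(iii), *the map $w(\tilde x):=\Theta^{-1}(\tilde x,y(\tilde x))$ is a locally bi-Lipschitz homeomorphism of $X$ onto $\operatorname{gph}S$, and it puts the local and global solutions of*

$$
\min_{\tilde x\in X}\ f(w(\tilde x))\quad\text{s.t.}\quad\psi(w(\tilde x))\le0,\quad w(\tilde x)\in C
$$

*in bijection with those of* (OPVIC).

*Proof.* The "if" part follows from (2.2) and Theorem 3.1. Assume (NNAMCQ). We first show that the relatively closed set $\operatorname{gph}S$ is proper over $X$.

Otherwise there are $y_k\in S(x_k)$ with $x_k\to x\in X$, $\|y_k\|\to\infty$, and $y_k/\|y_k\|\to d$. Then $d$ is a recession direction of $\Omega$, and Lemma 4.2 gives $\langle F(x,y),d\rangle\le0$ for all $y\in\Omega$. For $y'\in S(x)$, it follows from (4.1) that $y'+td$ is a Minty solution for all $t\ge0$. This contradicts the boundedness of $S(x)$.

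Now apply the construction in Theorem 4.1 to $Z=\operatorname{gph}S$. The set $\pi(Z)$ is closed in $X$, and it is open by strong regularity. It meets every component of $X$, since $S(x)\ne\emptyset$ and the segment from $x$ to $\pi(x,y)$ lies in $X$. Hence $\pi(Z)=X$. The remaining statements follow because the inverse of $w(\cdot)$ is the restriction of $\pi$. □

Thus, under the assumptions of Corollary 4.7, the first link in the chain of [21] becomes an equivalence:

$$
\text{(NNAMCQ) on }\operatorname{gph}S\iff\begin{array}{c}\text{unique solvability and strong regularity}\\ \text{after a change of the upper level variable.}\end{array}
$$

*Example* 4.8. Let $X=R^2$, $\Omega=[1,2]\times[-1,1]$, and

$$
F(x,y)=A(y)x,\qquad A(y)=\begin{pmatrix}1&-y_2\\0&y_1\end{pmatrix}.
$$

Each $F(x,\cdot)$ is monotone, $S(0)=\Omega$, and (NNAMCQ) holds because $A(y)$ is invertible on $\Omega$. The matrix $A(y)^\top$ is not a Jacobian, so the substitution of Theorem 3.1(ii) cannot be integrated. In the spirit of Lemma 4.4, take a smooth $h$ with $h(y)=A(y)^{-1}y$ near $\Omega$. Then $x=\tilde x+\varepsilon h(y)$ gives $\tilde F(\tilde x,y)=F(\tilde x,y)+\varepsilon y$ near $\Omega$. In this example Tikhonov regularization is an exact change of variables.

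The next statement shows that the hypothesis (NNAMCQ) is typically satisfied. Its first assertion is a routine stratified Sard argument; compare Ioffe [7].

COROLLARY 4.9. *Let $\Omega$ be semialgebraic and let $F$ be $C^{n+1}$. For almost every $q\in R^m$, condition* (NNAMCQ) *holds at all solutions of* (1.1) *with $F-q$ in place of $F$. If, in addition, $\Omega$ is bounded and each $F(x,\cdot)$ is monotone on $\Omega$, then the change of variables in Corollary* 4.7 *exists for $F-q$ for almost every $q$.*

*Proof.* The set $\operatorname{gph}N_\Omega$ is semialgebraic of dimension $m$, so it has a finite Whitney stratification into smooth manifolds of dimension at most $m$ [2, section 9.7]. By Whitney's condition (a), a limiting normal at any point is orthogonal to the stratum $Y$ through that point. A nonzero abnormal multiplier for $F-q$ therefore annihilates the range of the differential of

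$$
X\times Y\to R^m,\qquad(x,y,v)\mapsto F(x,y)+v
$$

at a preimage of $q$. So $q$ is a critical value of one of finitely many such maps. By Sard's theorem these values form a null set.

For the last assertion, $F(x,\cdot)-q$ is monotone, and a continuous variational inequality over a compact convex set has a solution. □

## 5. Applications to bilevel programming problems

Consider

$$
\text{(BP)}\qquad\min f(x,z)\quad\text{s.t.}\quad x\in X,\quad\psi(x,z)\le0,\quad(x,z)\in D,\quad z\text{ solves }(P_x),
$$

where $z\in R^a$ and

$$
(P_x)\qquad\min_z\ g(x,z)\quad\text{s.t.}\quad\varphi_i(x,z)\le0,\quad i=1,\dots,b.
$$

Let $\ell:=g+\langle\lambda,\varphi\rangle$ be the Lagrangian. The Kuhn–Tucker system of $(P_x)$ is (1.1) with

$$
y=(z,\lambda),\qquad F=(\nabla_z\ell,-\varphi),\qquad\Omega=R^a\times R^b_+. \tag{5.1}
$$

In general this $F$ is not a gradient in $y$. In [21, Theorem 5.1(d)], strong regularity of (5.1) is obtained from linear independence of the binding constraints and the strong second order sufficient condition. The following theorem needs neither of them. It allows both the solutions and the multipliers of $(P_x)$ to be nonunique.

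THEOREM 5.1. *Let $g$ and $\varphi_i$ be $C^2$ and convex in $z$. Assume that, for every $x\in X$, problem $(P_x)$ satisfies the Slater condition and has a nonempty bounded solution set. The following are equivalent:*

(i) *At every Kuhn–Tucker triple $(x,z,\lambda)$, the only $(\alpha,\beta)\in R^a\times R^b$ satisfying*

$$
\begin{gathered}
\nabla^2_{zz}\ell\,\alpha=0,\qquad\nabla_z\varphi^\top\beta=0,\qquad(\nabla_x\nabla_z\ell)^\top\alpha=\nabla_x\varphi^\top\beta,\\
\lambda_i(\nabla_z\varphi\,\alpha)_i=\beta_i\varphi_i=\beta_i(\nabla_z\varphi\,\alpha)_i=0,\qquad i=1,\dots,b,
\end{gathered}\tag{5.2}
$$

*is $(0,0)$.*

(ii) *After a $C^\infty$ change $\tilde x=\pi(x,z,\lambda)$ of the upper level variable, the Kuhn–Tucker system has exactly one solution for each $\tilde x\in X$ and is strongly regular there.*

*In this case the Kuhn–Tucker triples have a locally bi-Lipschitz parametrization $(x(\tilde x),z(\tilde x),\lambda(\tilde x))$, $\tilde x\in X$. The global solutions of* (BP) *are exactly the pairs $(x(\tilde x),z(\tilde x))$ for which $\tilde x$ solves*

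$$
\min_{\tilde x\in X}\ f(x(\tilde x),z(\tilde x))\quad\text{s.t.}\quad\psi(x(\tilde x),z(\tilde x))\le0,\quad(x(\tilde x),z(\tilde x))\in D.
$$

*Proof.* On $\Omega$ the Lagrangian is convex in $z$ and affine in $\lambda$, so $F(x,\cdot)$ is monotone there. By the Slater condition, $S(x)$ is the product of the solution set of $(P_x)$ and a nonempty compact multiplier set [19, sections 28 and 29]. In view of Corollary 4.7, it remains to show that (5.2) describes the abnormal multipliers $\eta=(\alpha,\beta)$.

The equation $A^\top\eta=0$ is the third equation in (5.2). The rest of the premise of (2.1) reads

$$
\nabla^2_{zz}\ell\,\alpha=\nabla_z\varphi^\top\beta,\qquad\xi:=-\nabla_z\varphi\,\alpha\in D^*N_{R^b_+}(\lambda,\varphi)(\beta). \tag{5.3}
$$

By [21, Proposition 3.7], the inclusion means that, for each $i$, we have $\lambda_i\xi_i=\beta_i\varphi_i=0$ and either $\xi_i\beta_i=0$ or both $\xi_i$ and $\beta_i$ are negative. So (5.2) implies (5.3).

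Conversely, (5.3) gives

$$
\langle\alpha,\nabla^2_{zz}\ell\,\alpha\rangle+\sum_i\xi_i\beta_i=0,
$$

and all terms are nonnegative. Hence $\xi_i\beta_i=0$ for every $i$. Since $\nabla^2_{zz}\ell$ is symmetric and positive semidefinite, we also get $\nabla^2_{zz}\ell\,\alpha=0$, and then $\nabla_z\varphi^\top\beta=0$. □

*Remark.* If $g$ and $\varphi$ are $C^{n+2}$, then by Corollary 4.9 condition (i) holds, for almost every $(q_1,q_2)$, for the lower level problem with objective $g-\langle q_1,z\rangle$ and constraints $\varphi+q_2\le0$.

*Remark.* If the lower level feasible set is a fixed compact convex set $\Omega$, it suffices that $g$ be $C^2$ and quasiconvex in $z$ on $R^a$. Then $F=\nabla_zg$ satisfies (A). If (NNAMCQ) holds at all stationary points, Lemma 4.2 shows that $g(x,\cdot)$ is nondecreasing along every segment in $\Omega$ issuing from a stationary point. So the stationary points are the global minimizers, and Corollary 4.7 applies to (BP) directly.
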